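# Arithmetic certificates for control systems verification under several weakly-hard constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weakly-hard constraint AnyMiss$(m,k)$ permits at most $m$ deadline misses among any $k$ consecutive jobs. A control task may satisfy several such constraints at once. For long windows the automaton of their conjunction is too large for stability verification, and the cheap alternative is to keep only one constraint. This paper shows that the resulting loss depends on the arithmetic of the window lengths.

We consider irreducible linear loops that are nominally stable, are not deadbeat, and can diverge exponentially under unrestricted misses. Such a loop has a critical miss rate $\alpha$. We define an explicit index of the windows $k_i$ and the surpluses $m_i-\alpha k_i$, and prove that a large index forces instability. For loops that satisfy an eigenvalue gap condition, which we call *separating*, a small index forces stability. This determines their stability threshold, up to a constant factor in the surpluses, for any fixed number $r$ of constraints. We also prove that the gap condition is necessary for this law. The stability certificate is an integer combination of the window lengths, found by lattice reduction. With windows between $k$ and $2k$, a separating loop tolerates a bounded surplus under one constraint, a surplus of order $k^{(r-1)/(2r-1)}$ under $r$ random windows, and one of order $\sqrt k$ under the best pair of windows.

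## 1 Introduction

Controllers on shared processors and networks occasionally miss deadlines or lose messages. The weakly-hard model [4] describes these faults by bounding their number in a sliding window. Different window lengths carry different information, so the model and its tools also admit *sets* of constraints [20, 21]. A task may, for example, satisfy both AnyMiss$(91,300)$ and AnyMiss$(99,330)$.

To verify stability, one combines the closed-loop matrices with an automaton for the admissible traces and bounds a joint spectral radius [21]. Already for one constraint the minimal automaton has $\binom km$ states [20]. De Maeyer, Hermanns and Maggio [7] introduced a sound compression of it, called Trim, and showed experimentally that it makes long windows tractable when $m$ is small. For a set of constraints, it is sound to analyze one member and ignore the others [21]. It is also sound to retain only the long-run miss rate, as in [12, 14]. None of these soundness results says how many misses the loop really tolerates.

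The present paper answers this question up to a constant factor, for an exactly characterized class of loops. We assume throughout that the hit and miss matrices form an irreducible pair, that the hit matrix has spectral radius in $(0,1)$, and that the pair has joint spectral radius above one. Let $\alpha$ be the supremum of the miss rates for which the rate argument proves stability. For constraints AnyMiss$(m_i,k_i)$, $1\le i\le r$, all with $m_i>\alpha k_i$, put

$$S=\sup_{p>0}\ \min_{i}\ \frac{m_i-\alpha k_i}{k_i/p+\operatorname{dist}(k_i,p\mathbb Z)} .$$

We prove that the loop is unstable when $S$ exceeds a constant depending only on the loop. Our main result is the converse: a *separating* loop is stable when $S$ is below a constant depending only on the loop and on $r$. Separating means that periodic patterns with miss rate near $\alpha$ fall short of the rate bound by a fixed factor per period. The converse fails for every other loop under our assumptions.

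Thus the tolerance of a separating loop is governed by how nearly the windows have a large common divisor. Two constraints can each permit order $\sqrt k$ misses too many and still guarantee stability together. No over-approximation of either constraint alone can detect this. The effect already occurs for a first-order plant whose actuator holds its last value.

The closest earlier work is as follows. Kozyakin [17] proved a Berger–Wang formula under sliding-block frequency constraints with one block length. Morris and Sidorov [19] and Breuillard and Sert [5] related letter frequencies to weighted joint spectral radii for special pairs of matrices. Della Rossa and Tanwani [8] proved converse Lyapunov theorems for average dwell time, and Dong and Li [9] found a Farey structure for leaky-bucket constraints on finite graphs. Diophantine approximation has been used in real-time theory to prove hardness of response-time computation [10]. The competition behind our exponents, between the cost of changing phase and a large-scale constraint, resembles the one in the twinning model of Kohn and Müller [16]. We know of no earlier result that locates the stability threshold for several windows.

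Section 2 fixes the model and states the problem. Section 3 proves the threshold law. Section 4 works out its consequences, and Section 5 concludes. Appendices A, B and C contain the deferred proofs.

## 2 Background and problem statement

The closed loop is

$$x_{t}=\Phi_{\sigma_t}x_{t-1},\qquad \sigma_t\in\{0,1\},$$

where $\Phi_0,\Phi_1\in\mathbb R^{d\times d}$ describe a miss and a hit, respectively. For a word $w=w_1\cdots w_n$ we write $\Phi_w=\Phi_{w_n}\cdots\Phi_{w_1}$.

**Definition 2.1 (Constraint set).** A constraint set is a finite list $\Gamma=((m_i,k_i))_{i=1}^r$ of integers with $m_i\ge0$ and $k_i\ge1$. A trace $\sigma_1\sigma_2\cdots$ is *admissible* if, for each $i$, any $k_i$ consecutive letters include at most $m_i$ zeros. A word is admissible if it is a prefix of an admissible trace.

**Definition 2.2 (Growth rate).** The growth rate under $\Gamma$ is

$$\rho(\Gamma)=\lim_{n\to\infty}\max\{\|\Phi_w\|^{1/n}: w\text{ admissible},\ |w|=n\}.$$

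The loop is *stable* if $\rho(\Gamma)<1$ and *unstable* if $\rho(\Gamma)>1$.

By submultiplicativity, the limit exists and equals the infimum over $n$ in any operator norm. It is the joint spectral radius of the lifted matrices used in [7, 21].

**Notation.** We write $\operatorname{sr}$ for the spectral radius and $\operatorname{jsr}$ for the unconstrained joint spectral radius. A word $w$ has length $|w|$ and contains $|w|_0$ misses. A *factor* is a block of consecutive letters, and $w^\omega$ is the periodic trace $www\cdots$. For $z\in\mathbb Z^r$ we put $z\cdot\mathbf k=\sum_i z_ik_i$. Logarithms are natural.

The following assumption is in force in all statements about loops.

**Assumption 2.3.** The pair $(\Phi_0,\Phi_1)$ is irreducible, meaning that its only common invariant subspaces are $\{0\}$ and $\mathbb R^d$. Moreover,

$$0<\operatorname{sr}(\Phi_1)<1<\operatorname{jsr}(\Phi_0,\Phi_1).$$

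**Remark 2.4.** Any pair has a block triangular form with irreducible diagonal blocks. The lifted matrices inherit this form, so $\rho(\Gamma)$ is the largest growth rate of a block [15]. Blocks with joint spectral radius below one do not affect stability. For a nominally stable reducible loop, our results therefore apply block by block. The exceptions are blocks with joint spectral radius exactly one, and blocks with joint spectral radius above one whose hit matrix is nilpotent.

We use two standard facts. First, $\operatorname{jsr}(X_0,X_1)=\sup_w\operatorname{sr}(X_w)^{1/|w|}$ for every pair [3]. Second, an irreducible pair with joint spectral radius one has an *extremal norm*, that is, a vector norm whose operator norm satisfies $\|X_0\|,\|X_1\|\le1$ [2, 15].

### 2.1 Problem statement

For a fixed loop, we seek a test on constraint sets such that:

1. its verdicts of stability and instability are sound;
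2. it is inconclusive only within a constant factor of the true threshold, measured in misses above the critical rate;
3. its cost is polynomial in the number of digits of the constraints.

We obtain such a test for separating loops. The factor depends on the loop and on the number of constraints, and the test takes the loop's constants as given.

## 3 Finding the stability threshold

We first remove the part of the growth that the miss rate explains. We then give a witness of instability, which is a period, and a certificate of stability, which is an integer vector. A lattice argument shows that one of them exists unless $\Gamma$ is near the threshold.

### 3.1 The critical rate and two indices of $\Gamma$

Let $P(t)=\log\operatorname{jsr}(e^{-t}\Phi_0,\Phi_1)$.

**Lemma 3.1.** The function $-P(t)/t$ attains its maximum on $t>0$, and the maximum lies in $(0,1)$.

*Proof.* The function $P$ is nonincreasing and 1-Lipschitz, with $P(0)>0$ and $P\ge\log\operatorname{sr}(\Phi_1)$. A norm with $\|\Phi_1\|<1$ shows that $P(t)<0$ for large $t$. Hence $-P(t)/t$ tends to $-\infty$ at zero, tends to zero at infinity, and is positive somewhere. Finally, $P(t)\ge P(0)-t>-t$. ∎

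We call this maximum the *critical rate* $\alpha$, and we fix a maximizer $\lambda$. The *excess* of a word and its *normalized product* are

$$\operatorname{exc}(w)=|w|_0-\alpha|w|,\qquad \Psi_w=e^{-\lambda\operatorname{exc}(w)}\Phi_w .$$

The pair $(\Psi_0,\Psi_1)$ is irreducible and has joint spectral radius $e^{P(\lambda)+\lambda\alpha}=1$. From now on $\|\cdot\|$ is the operator norm of an extremal norm for this pair. With $\operatorname{loss}(w)=-\log\|\Psi_w\|\ge0$, we have

$$\log\|\Phi_w\|=\lambda\operatorname{exc}(w)-\operatorname{loss}(w).\tag{1}$$

The *surpluses* of $\Gamma$, and the smallest surplus per job, are

$$\Delta_i=m_i-\alpha k_i,\qquad \delta=\min_i\Delta_i/k_i .$$

The $i$-th constraint says precisely that every factor of length $k_i$ has excess at most $\Delta_i$. Cutting an admissible word into windows gives $\operatorname{exc}(w)\le\delta|w|+O(1)$. By (1),

$$\rho(\Gamma)\le e^{\lambda\delta}.\tag{2}$$

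This is the classical rate bound [12, 14], with the best choice of norm and weight. It proves stability when $\delta<0$. Our subject is what happens beyond that range.

**Definition 3.2 (Indices).** Suppose $\delta\ge0$. For real $p>0$, and for $z\in\mathbb Z^r$ with $z\cdot\mathbf k\ne0$, put

$$e_p(k)=\frac kp+\operatorname{dist}(k,p\mathbb Z),\qquad
\operatorname{val}(z)=\max\Big\{\delta\,|z\cdot\mathbf k|,\ \frac{\sum_i|z_i|\Delta_i}{|z\cdot\mathbf k|}\Big\}.$$

The *period index* and the *combination index* are

$$S(\Gamma)=\sup_{p>0}\min_i\frac{\Delta_i}{e_p(k_i)},\qquad T(\Gamma)=\inf_z\operatorname{val}(z).$$

Multiplying all surpluses by a positive factor multiplies both indices by that factor. Also $e_p(k)\ge1$, with equality at $p=k$. For a single constraint, $S$ is therefore just the surplus.

### 3.2 Periods as witnesses of instability

A destabilizing pattern of period about $p$ can be built with bounded excess per period. A window of length $k$ contains about $k/p$ periods, and its mismatch with the period adds at most about $\operatorname{dist}(k,p\mathbb Z)$. These are the two terms of $e_p(k)$.

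**Theorem 3.3.** There is a constant $C>0$, depending only on the loop, with the following property. If some $p>0$ satisfies $\Delta_i\ge C\,e_p(k_i)$ for all $i$, then $\Gamma$ admits a trace $w^\omega$ with $\operatorname{sr}(\Phi_w)>1$. In particular, $S(\Gamma)>C$ implies $\rho(\Gamma)>1$.

*Proof.* See Appendix A.

### 3.3 Integer combinations as certificates of stability

Every word satisfies $\operatorname{sr}(\Psi_w)\le1$. The next definition asks for a uniform gap near the critical rate.

**Definition 3.4 (Separating loop).** The loop is *separating* if there is $\varepsilon>0$ such that every nonempty word satisfies

$$|\operatorname{exc}(w)|\le\varepsilon|w|\quad\Longrightarrow\quad\operatorname{sr}(\Psi_w)\le1-\varepsilon .$$

**Remark 3.5.** Suppose $(\Psi_0,\Psi_1)$ has finitely many dominant products, as in the invariant polytope method [13]. This means that all products other than powers of their cyclic shifts have spectral radius at most some fixed number below one. The loop is then separating unless a dominant product has miss rate exactly $\alpha$. Section 4.1 gives a concrete family of separating loops.

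Call a word *$N$-neutral* if it has length $N$ and exactly $\lfloor\alpha N\rfloor$ misses. Let $b_N(w)$ count the occurrences of $N$-neutral factors in $w$. In a separating loop, each occurrence has a price.

**Lemma 3.6.** If the loop is separating, there are $N\ge1$ and $\theta>0$ such that $\operatorname{loss}(w)\ge\theta\,b_N(w)-1$ for all words $w$.

*Proof.* See Appendix A.

When $\delta$ is small, a non-decaying trace must therefore stay on one side of the critical rate for long stretches. We now show that a suitable combination of windows forbids such stretches.

**Theorem 3.7.** For a separating loop there is $c>0$, depending only on the loop, with the following property. If $\delta\ge0$ and some $z\in\mathbb Z^r$ has $\operatorname{val}(z)<c$, then $\rho(\Gamma)<1$.

*Proof.* Take $N$ and $\theta$ from Lemma 3.6, and put

$$\gamma=\frac{\lfloor\alpha N\rfloor+1}{N}-\alpha\in\Big(0,\frac1N\Big],\qquad h=\Big\lceil\frac{8N}\gamma\Big\rceil,\qquad c=\min\Big\{\frac\gamma{16},\frac{\theta}{2\lambda h}\Big\}.$$

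Suppose that $\operatorname{val}(z)<c$ and $\rho(\Gamma)\ge1$. Since $|z\cdot\mathbf k|\ge1$, we have $\delta<\gamma/2$.

*(i) A stationary trace.* For every $n$, some admissible trace has a prefix $w$ of length $n$ with $\|\Phi_w\|\ge1$. By (1) and Lemma 3.6,

$$\theta\,b_N(w)\le\lambda\operatorname{exc}(w)+1 .$$

Take the uniform distribution on the first $n$ shifts of that trace, and pass to a weak limit along a subsequence. The admissible traces form a compact shift-invariant set, so the limit is the law of a stationary admissible trace $\sigma$.

Let $\beta=\Pr(\sigma_1=0)$, and let $\nu$ be the probability that $\sigma_1\cdots\sigma_N$ is $N$-neutral. In the limit, $\theta\nu\le\lambda(\beta-\alpha)$. Averaging the constraints gives $\beta k_i\le m_i$. Hence

$$0\le\beta-\alpha\le\delta,\qquad \nu\le\lambda\delta/\theta .\tag{3}$$

*(ii) An upper bound on fluctuations.* For integers $s\ge0$, define

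$$D_s=|\sigma_1\cdots\sigma_s|_0-\beta s,\qquad\varphi(s)=\varphi(-s)=\mathbb E|D_s| .$$

By stationarity, $D_{s+t}-D_s$ has the law of $D_t$. Thus $|\varphi(s+t)-\varphi(s)|\le\varphi(t)$ for $s,t\ge0$, and $\varphi$ is subadditive on $\mathbb Z$.

The variable $D_{k_i}$ has mean zero and is at most $m_i-\beta k_i$. Its mean absolute value is twice the mean of its positive part, so

$$\varphi(k_i)\le2(m_i-\beta k_i)\le2\Delta_i .\tag{4}$$

For $s=h\,|z\cdot\mathbf k|$, subadditivity now gives

$$\varphi(s)\le2h\sum_i|z_i|\Delta_i<2cs\le\gamma s/8 .\tag{5}$$

*(iii) A lower bound on fluctuations.* By (3), the probability that $\sigma_1\cdots\sigma_s$ has an $N$-neutral factor is at most $s\nu\le\lambda hc/\theta\le1/2$.

Suppose it has none. The miss counts of consecutive windows of length $N$ differ by at most one. They are therefore all above $\lfloor\alpha N\rfloor$ or all below it. Accordingly, these windows all have excess at least $\gamma N$, or all have excess at most $-\gamma N$. Cutting the word into blocks of length $N$ and a remainder gives $|\operatorname{exc}(\sigma_1\cdots\sigma_s)|\ge\gamma s-2N$. Using (3) and $s\ge8N/\gamma$, we obtain

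$$|D_s|\ge(\gamma-\delta)s-2N\ge\gamma s/4 .$$

Thus $\varphi(s)\ge\gamma s/8$, which contradicts (5). ∎

Step (ii) allows negative coefficients $z_i$, although the constraints are only upper bounds. The reason is that a non-decaying trace must almost exhaust its miss budgets on average. Differences of windows then become informative.

### 3.4 The threshold law

The two indices agree up to a factor that depends only on $r$. This is a transference statement of Khintchine type [6], which we prove by rounding in a reduced lattice basis, following Babai [1]. Put $B_r=5r^2\,2^{r^2}$.

**Theorem 3.8.** For all positive surpluses,

$$S/2\le T\le B_rS .$$

Moreover, a polynomial-time algorithm takes the windows in binary, positive rational surpluses and a rational $t>0$, and returns one of the following:

- a vector $z$ with $\operatorname{val}(z)<t$;
- a number $p>0$ with $\Delta_i\ge(t/B_r)\,e_p(k_i)$ for all $i$.

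*Proof.* See Appendix B.

Theorems 3.3, 3.7 and 3.8 together give the main result.

**Theorem 3.9 (Threshold law).** Let the loop be separating, and let $\Gamma$ consist of $r$ constraints with positive surpluses. Then

$$S(\Gamma)<c/B_r\ \Longrightarrow\ \rho(\Gamma)<1,\qquad\qquad S(\Gamma)>C\ \Longrightarrow\ \rho(\Gamma)>1,$$

where $c$ and $C$ depend only on the loop.

If some surplus is not positive, a separating loop is stable. For $\delta<0$ this is (2). For $\delta=0$, apply Theorem 3.7 to the unit vector of a constraint with zero surplus.

**Corollary 3.10.** Fix a separating loop and rational values of $c$ and $C$. Given the windows and rationals $\tilde\Delta_i$ with $0<\Delta_i\le\tilde\Delta_i\le2\Delta_i$, a sound polynomial-time test decides stability whenever

$$S(\Gamma)\notin\big[\,c/(2B_r),\ 4B_rC\,\big].$$

*Proof.* Run the algorithm on $\tilde\Delta$, first with $t=c$ and then with $t=2B_rC$. A vector from the first run proves stability by Theorem 3.7. A period from the second proves instability by Theorem 3.3. If $S<c/(2B_r)$, the first run cannot return a period. If $S>4B_rC$, then $T>2B_rC$, so the second run cannot return a vector. ∎

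This settles the three items of Section 2.1 for separating loops.

### 3.5 The loops for which the law holds

To compare different windows, we give all constraints the same surplus, up to rounding.

**Definition 3.11 (Reserve).** For windows $K=(k_1,\dots,k_r)$, let $\Gamma_\Delta$ consist of the constraints $(\lfloor\alpha k_i+\Delta\rfloor,k_i)$. Put

$$\operatorname{Res}(K)=\inf\{\Delta\ge0:\rho(\Gamma_\Delta)\ge1\},\qquad g(K)=\inf_{p>0}\max_ie_p(k_i).$$

The reserve is the number of misses per window that the loop tolerates above its critical rate. The quantity $g(K)\ge1$ depends on the windows alone.

**Theorem 3.12 (Dichotomy).**

1. If the loop is separating, every list $K$ of $r$ windows satisfies
$$\frac c{B_r}\,g(K)\le\operatorname{Res}(K)\le(C+1)\,g(K).$$
2. If the loop is not separating, then $\operatorname{Res}(K)=o(\sqrt k)$ as $k\to\infty$, uniformly over all lists of windows of length at most $2k$.

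*Proof.* The surpluses of $\Gamma_\Delta$ lie in $(\Delta-1,\Delta]$. In a separating loop, $\rho(\Gamma_\Delta)\ge1$ implies that they are positive and that $c/B_r\le S\le\Delta/g(K)$. Conversely, $\Delta>Cg(K)+1$ implies $S>C$. This proves the first part. The second is proved in Appendix A. ∎

**Corollary 3.13.** A loop is separating if and only if there is $c'>0$ such that it is stable under every pair of constraints with positive surpluses and $S<c'$.

*Proof.* One direction is Theorem 3.9. If the loop is not separating, take $K=(k,k+\lfloor\sqrt k\rfloor)$ and $\Delta=\operatorname{Res}(K)+2=o(\sqrt k)$. Then the surpluses are positive and $\rho(\Gamma_\Delta)\ge1$. By Proposition 4.2 below, $g(K)\ge\lfloor\sqrt k\rfloor/2$. Hence $S\le\Delta/g(K)\to0$. ∎

In particular, being separating does not depend on the choice of the maximizer $\lambda$.

## 4 Analytical results

We now examine what the law means for concrete loops and windows, through three questions. All answers are derived analytically.

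- **RQ1:** Does the effect occur in an ordinary control loop, at realistic window lengths?
- **RQ2:** How large can the reserve be?
- **RQ3:** How large is it for typical windows?

### 4.1 A first-order plant with a holding actuator

Consider the plant $x^+=ax+u$ with $a>1$. On a hit the controller applies $u=(b-a)x$, which places the closed-loop pole at $b$. On a miss the previous input is held. With $x$ and the previous input as the state,

$$\Phi_0=\begin{pmatrix}a&1\\0&1\end{pmatrix},\qquad\Phi_1=\begin{pmatrix}b&0\\b-a&0\end{pmatrix}.$$

**Proposition 4.1.** If $a/(2a-1)<b<1$, this loop satisfies Assumption 2.3 and is separating, with

$$\lambda=\log(a/b),\qquad\alpha=\frac{\log(1/b)}{\log(a/b)} .$$

*Proof.* The eigendirections of $\Phi_0$ are $(1,0)$ and $(1,1-a)$. Those of $\Phi_1$ are $(0,1)$ and $(b,b-a)$. None is shared, and the spectral radii are $a$ and $b$. So Assumption 2.3 holds.

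Write $\Phi_1=y\ell$ with $y=(b,b-a)^\top$ and $\ell=(1,0)$. Then

$$\ell\,\Phi_0^j\,y=a^jb\,\psi_j,\qquad\psi_j=1-\chi(1-a^{-j}),\qquad\chi=\frac{a-b}{b(a-1)}\in(1,2).$$

Thus $\psi_0=1$, and $\psi:=\sup_{j\ge1}|\psi_j|<1$. A word that contains a hit is a cyclic shift of some $0^{j_1}1\cdots0^{j_n}1$, so

$$\operatorname{sr}(\Phi_w)=a^{|w|_0}\,b^{\,n}\prod_{i}|\psi_{j_i}| .\tag{6}$$

The Berger–Wang formula gives $P(t)=\max\{\log a-t,\ \log b\}$, which yields $\lambda$ and $\alpha$. Hence $\Psi_0=\Phi_0/a$ and $\Psi_1=\Phi_1/b$. By (6), every word containing both letters has $\operatorname{sr}(\Psi_w)\le\psi$. Every word with miss rate close enough to $\alpha$ contains both letters. ∎

**Example.** Take $a=2$ and $b=3/4$. Then $0.2933<\alpha<0.2934$ and $\psi_j=-\frac23+\frac53\,2^{-j}$. By (6), the word $0^m1^{k-m}$ gives spectral radius $(8/3)^{m-\alpha k}|\psi_m|$. The loop is therefore unstable under AnyMiss$(89,300)$, and also under AnyMiss$(98,330)$.

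Nevertheless, it is **stable under the conjunction of the more permissive constraints AnyMiss$(91,300)$ and AnyMiss$(99,330)$.**

To prove this, we repeat the argument of Theorem 3.7 with $z=(-1,1)$ and explicit constants. The rank-one factorization gives $\|\Psi_w\|=O((2/3)^n)$ when $w$ has $n$ maximal runs of misses. If $\rho\ge1$, step (i) yields a stationary admissible trace with

$$0.2933\le\beta\le0.3,\qquad\nu:=\Pr(\sigma_1\sigma_2=10)\le\frac{\log(8/3)}{\log(3/2)}(\beta-\alpha)\le2.42\,(\beta-0.2933).$$

The first 30 letters are all hits with probability at least $1-\beta-29\nu$, and in that event $D_{30}=-30\beta$. As $D_{30}$ has mean zero, (4) gives

$$30\beta\,(1-\beta-29\nu)\le\tfrac12\varphi(30)\le\tfrac12\big(\varphi(300)+\varphi(330)\big)\le190-630\beta .$$

Replace $\nu$ by its upper bound. The left side is then concave in $\beta$, and the right side is linear. At $\beta=0.2933$, the left side exceeds $6.2$ and the right side is below $5.3$. At $\beta=0.3$, the left side exceeds $2$ and the right side equals $1$. The inequality thus fails on the whole interval, a contradiction.

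If the actuator applies zero on a miss, the same plant gives the scalar pair $(a,b)$. Its critical rate is unchanged, but $\Psi_w=1$ for all $w$, so it is not separating. The way misses are handled can therefore decide which side of the dichotomy a loop is on.

### 4.2 The largest reserve

By Theorem 3.12, for separating loops it suffices to estimate $g$.

**Proposition 4.2.** Let $k>16$, and let all windows of $K$ lie in $[k,2k]$.

1. $g(K)\le2\sqrt k$.
2. If $K=(k,k+s)$ with $1\le s\le\sqrt k$, then $s/2\le g(K)\le s+2$.
3. $g'(K)/8\le g(K)\le2g'(K)$, where
$$g'(K)=\min_{q\in\mathbb N^+}\Big(q+\max_i\operatorname{dist}\big(k_i,\tfrac{k_1}q\mathbb Z\big)\Big).$$

*Proof.* See Appendix C.

A separating loop thus has bounded reserve under $(k,2k)$, by taking $p=k$, and also under $(k,k+1)$. Under $(k,k+\lfloor\sqrt k\rfloor)$ its reserve is $\Theta(\sqrt k)$. Since $C$ does not depend on $r$, no number of windows in $[k,2k]$ gives a larger order.

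### 4.3 The reserve for typical windows

**Theorem 4.3.** Fix a separating loop and $r\ge2$. Choose $k_1,\dots,k_r$ independently and uniformly from $\{k,\dots,2k\}$. For every $\varepsilon>0$ there is $A$ such that, for all $k>16$,

$$A^{-1}k^{\frac{r-1}{2r-1}}\le\operatorname{Res}(K)\le A\,k^{\frac{r-1}{2r-1}}$$

with probability at least $1-\varepsilon$.

*Proof.* See Appendix C.

The table collects the orders for separating loops.

| Windows in $[k,2k]$ | Order of the reserve |
|---|---|
| one window, or $(k,2k)$ | $1$ |
| $(k,k+s)$ with $1\le s\le\sqrt k$ | $s$ |
| two random windows | $k^{1/3}$ |
| three random windows | $k^{2/5}$ |
| best choice, of any number $r\ge2$ | $k^{1/2}$ |

## 5 Conclusion

For separating loops, stability under a fixed number of weakly-hard constraints is determined, up to a constant factor in the surpluses, by a simultaneous approximation problem for the window lengths. Among loops satisfying Assumption 2.3, these are exactly the loops that obey the law. Outside the constant-factor band, lattice reduction gives a verdict without building an automaton.

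The constants depend on the loop and come partly from compactness arguments. We give no general procedure for computing them, or for deciding whether a loop is separating. Section 4.1 shows how the stability certificate can be made explicit for a given loop. Finding the asymptotically exact threshold for two windows remains open.

## A The structure of the normalized products

The first lemma is a standard consequence of irreducibility; compare [11].

**Lemma A.1 (Joining and closing).** There is $\kappa\in(0,1]$ such that, for $X\in\{\Phi,\Psi\}$ and all words $v,w$, there are words $u,u'$ of length less than $d^2$ with

$$\|X_{vuw}\|\ge\kappa\|X_v\|\,\|X_w\|,\qquad\operatorname{sr}(X_{vu'})\ge\kappa\|X_v\| .$$

*Proof.* Let $\mathcal M$ be the unital algebra generated by $X_0,X_1$. The spans of the products of length at most $n$ increase strictly until they stabilize. So the $X_u$ with $|u|<d^2$ span $\mathcal M$.

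Let $A,B\in\mathcal M$ be nonzero, and choose $x$ with $Ax\ne0$. Irreducibility gives $\mathcal MAx=\mathbb R^d$, so $B\mathcal MA\neq\{0\}$. It also gives $M\in\mathcal M$ with $MAx=x$. Then $MA$ is not nilpotent, so some positive power of it has nonzero trace. Thus $\operatorname{tr}(M'A)\ne0$ for some $M'\in\mathcal M$.

The continuous functions $\max_{|u|<d^2}\|BX_uA\|$ and $\max_{|u|<d^2}|\operatorname{tr}(X_uA)|$ are therefore positive for $A,B$ in the unit sphere of $\mathcal M$. Compactness, homogeneity and $\operatorname{sr}\ge|\operatorname{tr}|/d$ finish the proof. ∎

Call a word *tight* if its loss is zero. Factors of tight words are tight, because all normalized products have norm at most one. Define

$$\operatorname{cost}(v)=1+|\operatorname{exc}(v)|+\operatorname{loss}(v),\qquad C_1=2+d^2+\log(1/\kappa).$$

**Lemma A.2.** For every $n\ge1$ there are tight words $w^-,w^+$ of length $n$ with $\operatorname{exc}(w^-)\le0\le\operatorname{exc}(w^+)$. There is also a word $v=xuy$, with $x$ and $y$ tight, such that

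$$|x|+|y|=n,\qquad|u|<d^2,\qquad|\operatorname{exc}(x)+\operatorname{exc}(y)|\le1,\qquad\operatorname{cost}(v)\le C_1 .$$

*Proof.* For $|t|<\lambda$, the pair $(e^{-t\operatorname{exc}(\sigma)}\Psi_\sigma)_{\sigma=0,1}$ has joint spectral radius $e^{P(\lambda+t)+(\lambda+t)\alpha}$. This is at least one, by the definition of $\alpha$. Hence some word of length $n$ satisfies

$$1\ge\|\Psi_w\|\ge e^{t\operatorname{exc}(w)} .$$

One word serves for a whole sequence $t\downarrow0$. It is tight and has nonpositive excess. A sequence $t\uparrow0$ gives $w^+$.

Let $x$ be the prefix of $w^-$ of length $j$, and $y$ the prefix of $w^+$ of length $n-j$. As $j$ runs from $0$ to $n$, their total excess passes from nonnegative to nonpositive in steps of size at most one. Choose $j$ for which its absolute value is at most one, and join $x$ and $y$ by Lemma A.1. ∎

**Lemma A.3 (Completion).** There is $C_2$ such that every word $v$ of finite cost has an extension $w=vv'$ with $|v'|\le C_2\operatorname{cost}(v)$ and $\operatorname{sr}(\Phi_w)>1$.

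*Proof.* Let $R=\operatorname{jsr}(\Phi_0,\Phi_1)>1$. For every $n$, some word $y$ of length $n$ has $\|\Phi_y\|\ge R^n$. Lemma A.1 and (1) give $w=vuyu'$ with

$$\operatorname{sr}(\Phi_w)\ge\kappa^2R^n\,e^{\lambda\operatorname{exc}(v)-\operatorname{loss}(v)} .$$

The right side exceeds one for some $n=O(\operatorname{cost}(v))$. ∎

### Proof of Theorem 3.3

Apply Lemma A.2 with $n=\lceil p\rceil$, and then Lemma A.3. With $C_3=1+d^2+C_1C_2$, we obtain a nonempty word $w$ such that

$$\operatorname{sr}(\Phi_w)>1,\qquad\big||w|-p\big|\le C_3,\qquad\operatorname{exc}(w)\le C_3 .$$

Given $k$, let $q$ be an integer nearest to $k/p$, so that $0\le q\le2k/p$. Every factor of $w^\omega$ of length $q|w|$ has excess $q\operatorname{exc}(w)$. This length differs from $k$ by at most $\operatorname{dist}(k,p\mathbb Z)+qC_3$, and each letter changes the excess by at most one. So every factor of length $k$ has excess at most

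$$2qC_3+\operatorname{dist}(k,p\mathbb Z)\le4C_3\,e_p(k).$$

With $C=4C_3$ the trace $w^\omega$ is admissible, and $\rho(\Gamma)\ge\operatorname{sr}(\Phi_w)^{1/|w|}>1$. ∎

The next lemma shortens the part of a periodic pattern that lies outside a chosen factor.

**Lemma A.4 (Shortening).** For every $\eta>0$ there is $L$ with the following property. If $v$ is a factor of $w$, then some word $u$ with $|u|\le L$ satisfies $\operatorname{sr}(\Psi_{vu})\ge\operatorname{sr}(\Psi_w)-\eta$.

*Proof.* The spectral radius is uniformly continuous on the unit ball of matrices. Choose $\eta'>0$ such that it varies by at most $\eta$ over distance $\eta'$. The set of all normalized products is bounded, so it contains a finite $\eta'$-net of itself. Let $L$ bound the lengths of words representing this net.

If $w=w'vw''$, cyclic invariance gives $\operatorname{sr}(\Psi_w)=\operatorname{sr}(\Psi_{w''w'}\Psi_v)$. Replace $\Psi_{w''w'}$ by a net element $\Psi_u$ within distance $\eta'$, and use $\|\Psi_v\|\le1$. ∎

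### Proof of Lemma 3.6

Let $\varepsilon$ be as in Definition 3.4. Take $L$ from Lemma A.4 for $\eta=\varepsilon/2$, and choose $N\ge(L+1)/\varepsilon$. If $v$ is $N$-neutral and $|u|\le L$, then $|\operatorname{exc}(vu)|\le L+1\le\varepsilon|vu|$. Consequently,

$$\operatorname{sr}(\Psi_w)\le1-\varepsilon/2\quad\text{whenever }w\text{ has an }N\text{-neutral factor}.\tag{7}$$

We pass from eigenvalues to norms by the usual Ramsey argument for idempotents. A nonzero idempotent has spectral radius one. By compactness, there is therefore $\zeta>0$ such that

$$\tfrac12\le\|A\|\le1\ \text{ and }\ \|A^2-A\|\le2\zeta\quad\Longrightarrow\quad\operatorname{sr}(A)>1-\varepsilon/2 .\tag{8}$$

Partition the unit ball into finitely many cells of diameter at most $\zeta$. By Ramsey's theorem, there is $J$ such that every coloring of the pairs from $\{0,\dots,J\}$ by these cells has a monochromatic triangle.

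Let $w=v_1\cdots v_J$, where each word $v_i$ has an $N$-neutral factor, and suppose $\|\Psi_w\|\ge1/2$. The normalized product of every factor of $w$ then has norm at least $1/2$. Color the pair $i<j$ by the cell containing $\Psi_{v_{i+1}\cdots v_j}$. A monochromatic triangle gives products $A$, $B$ and $BA$ in one cell. Hence

$$\|A^2-A\|\le\|(A-B)A\|+\|BA-A\|\le2\zeta .$$

The word of $A$ has an $N$-neutral factor, so (7) and (8) contradict each other. Thus $\|\Psi_w\|<1/2$.

An arbitrary word $w$ has at least $b_N(w)/N$ disjoint $N$-neutral factors. Grouping them $J$ at a time gives

$$\operatorname{loss}(w)\ge\Big\lfloor\frac{b_N(w)}{NJ}\Big\rfloor\log2 .$$

The lemma follows with $\theta=(\log2)/(NJ)$. ∎

### Proof of Theorem 3.12, part 2

Let $\operatorname{disc}(v)$ be the largest absolute excess of a factor of $v$. Complete a nonempty word $v$ of finite cost to $w$ by Lemma A.3. A factor of $w^\omega$ of length at most $2k$ consists of at most $2k/|v|$ full copies of $w$ and at most two partial copies. For all lists $K$ of windows of length at most $2k$, it follows that

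$$\operatorname{Res}(K)\le(2+2C_2)\Big(1+\frac k{|v|}\Big)\operatorname{cost}(v)+2\operatorname{disc}(v).\tag{9}$$

Let $M_n^\pm$ be the maximum of $\pm\operatorname{exc}(w)$ over tight words of length $n$. Both sequences are subadditive, and they are nonnegative by Lemma A.2. Hence the limits $\mu_\pm=\lim_nM^\pm_n/n=\inf_nM_n^\pm/n\ge0$ exist.

*Case 1: $\mu_+=0$ or $\mu_-=0$.* The two possibilities are symmetric, so let $\mu_+=0$. Then all tight words of length at most $n$ have excess at most $o(n)$.

Take $v=xuy$ from Lemma A.2. A factor of $x$ or $y$ has excess at most $o(n)$. Removing it from $x$ and $y$ leaves at most three tight pieces, and the total excess is at least $-1$. So its excess is also at least $-o(n)$. Hence $\operatorname{disc}(v)=o(n)$.

For fixed $A$, choose $n=\lceil A\sqrt k\rceil$. By (9), the reserve is at most $(2+2C_2)C_1\sqrt k/A+o(\sqrt k)$. Since $A$ is arbitrary, the claim follows.

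*Case 2: $\mu_+>0$ and $\mu_->0$.* Fix $\eta\in(0,1/2]$, and take $L$ from Lemma A.4 for $\eta/2$. We first show that for every $N$ there is a word $v_0$ with

$$N\le|v_0|\le N+L,\qquad|\operatorname{exc}(v_0)|\le L+1,\qquad\operatorname{sr}(\Psi_{v_0})\ge1-\eta .\tag{10}$$

The loop is not separating. So for every $\varepsilon>0$ some nonempty $w$ has $|\operatorname{exc}(w)|\le\varepsilon|w|$ and $\operatorname{sr}(\Psi_w)>1-\varepsilon$. If $w^\omega$ had no $N$-neutral factor, its miss rate would be at least $(\lfloor\alpha N\rfloor+1)/N$ or at most $(\lfloor\alpha N\rfloor-1)/N$. For small $\varepsilon$ this is impossible, so $w^{N+1}$ has an $N$-neutral factor. For small $\varepsilon$ we also have $\operatorname{sr}(\Psi_{w^{N+1}})\ge1-\eta/2$. Lemma A.4 now gives (10).

Put $J=\lceil1/\eta\rceil$ and $x=v_0^J$. Then $\|\Psi_x\|\ge(1-\eta)^J\ge1/8$ and $|\operatorname{exc}(x)|\le J(L+1)$. Since $M_n^\pm\ge\mu_\pm n$, a prefix $y$ of a suitable tight word satisfies $|\operatorname{exc}(x)+\operatorname{exc}(y)|\le1$ and has length $O_\eta(1)$, independently of $N$. Joining gives a word $v=xuy$ with

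$$|v|\ge N/\eta,\qquad\operatorname{cost}(v)\le C_1+\log8,\qquad\operatorname{disc}(v)\le2N+O_\eta(1).$$

Choose $N=\lceil\sqrt{\eta k}\rceil$. By (9), the reserve is at most $C_4\sqrt{\eta k}+O_\eta(1)$, where $C_4$ does not depend on $\eta$. Since $\eta$ is arbitrary, the claim follows. ∎

## B The lattice of window combinations

### Proof of Theorem 3.8

*The bound $T\ge S/2$.* Suppose $\Delta_i\ge S'e_p(k_i)$ for all $i$, with $S'>0$. Then $\delta\ge S'/p$. Let $s=|z\cdot\mathbf k|>0$. If $s\ge p/2$, then $\delta s\ge S'/2$. Otherwise,

$$s=\operatorname{dist}(s,p\mathbb Z)\le\sum_i|z_i|\operatorname{dist}(k_i,p\mathbb Z)\le\frac1{S'}\sum_i|z_i|\Delta_i .$$

In both cases $\operatorname{val}(z)\ge S'/2$.

*The algorithm.* Dividing the surpluses by $t$, we may assume $t=1$. Put $H=r\,2^{r^2}$, and define an injective linear map $M:\mathbb R^r\to\mathbb R^{r+1}$ by

$$Mz=\big(\delta\,z\cdot\mathbf k,\ \ 2rH\delta\Delta_1z_1,\ \dots,\ 2rH\delta\Delta_rz_r\big).$$

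Let $F(z)=\|Mz\|_2$, and let $F^*$ be the dual norm.

By [18], the lattice $M\mathbb Z^r$ has a basis $Mb_1,\dots,Mb_r$ whose product of lengths is at most $2^{r(r-1)/4}$ times its covolume. For rational data, such a basis is found in polynomial time. Let $b_1^*,\dots,b_r^*\in\mathbb Z^r$ be the basis dual to $b_1,\dots,b_r$. The number $1/F^*(b_j^*)$ is the distance from $Mb_j$ to the span of the other basis vectors. Hadamard's inequality therefore gives

$$F(b_j)\,F^*(b_j^*)\le2^{r(r-1)/4}\le H/r .\tag{11}$$

If some $b_j$ has $b_j\cdot\mathbf k\ne0$ and $\operatorname{val}(b_j)<1$, return it. Otherwise put $y=2H\delta\,\mathbf k$. We claim that

$$\operatorname{dist}(b_j\cdot y,\mathbb Z)\le F(b_j)\quad\text{for all }j.\tag{12}$$

If $\delta|b_j\cdot\mathbf k|\ge1$, then $F(b_j)\ge1$ and (12) is clear. If not, then $|b_j\cdot\mathbf k|\le\sum_i|b_{ji}|\Delta_i$, and the Cauchy–Schwarz inequality gives $|b_j\cdot y|\le F(b_j)$.

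In the expansion $y=\sum_j(b_j\cdot y)\,b_j^*$, round each coefficient to a nearest integer. By (11) and (12), the resulting vector $n\in\mathbb Z^r$ satisfies $F^*(y-n)\le H$.

The unit ball of $F^*$ is the image of the Euclidean unit ball under $M^\top$. So there are $x_0,\dots,x_r\in[-H,H]$ with

$$2H\delta k_i-n_i=\delta x_0k_i+2rH\delta\Delta_ix_i\qquad(1\le i\le r).$$

The number $\xi=(2H-x_0)\delta$ then satisfies

$$H\delta\le\xi\le3H\delta,\qquad|\xi k_i-n_i|\le2rH^2\delta\Delta_i\quad(1\le i\le r).$$

Given $n$, a solution $\xi$ of these inequalities is found by intersecting intervals. Return $p=1/\xi$. Then $k_i/p\le3H\delta k_i\le3H\Delta_i$ and $|k_i-n_ip|\le2rH\Delta_i$. Hence

$$e_p(k_i)\le5rH\Delta_i=B_r\Delta_i .$$

*The bound $T\le B_rS$.* The construction also proves the alternative for real surpluses and real $t$. For $t=T>0$ no vector has value below $t$, so a period exists. Thus $S\ge T/B_r$. ∎

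## C The size of the reserve

### Proof of Proposition 4.2

For the first part, take $p=2\sqrt k$. Both terms of $e_p(k_i)$ are then at most $\sqrt k$.

For the second part, $p=k$ gives $g\le s+2$. Suppose some $p$ has $e_p(k)<s/2$ and $e_p(k+s)<s/2$. The multiples of $p$ nearest to $k$ and to $k+s$ are then distinct and less than $2s$ apart. Hence $p<2s$, and $k/p>k/(2s)\ge s/2$, a contradiction.

For the third part, $p=k_1/q$ gives $k_i/p\le2q$, so $g\le2g'$. Conversely, let $G=\max_ie_p(k_i)$. Since $g\le2\sqrt k<k/2$, it suffices to consider $p$ with $G\le k/2$. Write $k_i=q_ip+\epsilon_i$, where $q_i$ is an integer and $|\epsilon_i|\le G$. Then $q_ip\in[k/2,5k/2]$, so $q_i\ge1$ and $q_i/q_1\le5$. Also $q_1\le2k_1/p\le2G$. Finally,

$$\Big|k_i-q_i\frac{k_1}{q_1}\Big|=\Big|\epsilon_i-\frac{q_i}{q_1}\epsilon_1\Big|\le6G .$$

Thus $g'\le8G$. ∎

### Proof of Theorem 4.3

By Theorem 3.12 and Proposition 4.2, it suffices to prove the statement for $g'$. Put $Q=k^{(r-1)/(2r-1)}$, so that

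$$Q^{2r-1}=k^{r-1},\qquad kQ^{-1/(r-1)}=Q^2 .$$

Condition on $k_1$, and fix an integer $q\ge1$ and a real $t\ge1$. At most $q+2\le3q$ multiples of $k_1/q$ are nearest to a point of $[k,2k]$. Each has at most $3t$ integers within distance $t$. By independence,

$$\Pr\Big(\max_i\operatorname{dist}\big(k_i,\tfrac{k_1}q\mathbb Z\big)\le t\Big)\le\Big(\frac{9qt}k\Big)^{r-1}.\tag{13}$$

*Lower bound.* We always have $g'\ge1$. For $G\ge1$, summing (13) over $q\le G$ with $t=G$ gives

$$\Pr(g'\le G)\le9^{r-1}(G/Q)^{2r-1}.$$

Hence $\Pr(g'\le Q/A)\le9^{r-1}A^{-(2r-1)}$.

*Upper bound.* Dirichlet's simultaneous approximation theorem [6] gives an integer $1\le q\le Q$ with $\operatorname{dist}(qk_i/k_1,\mathbb Z)\le Q^{-1/(r-1)}$ for $i=2,\dots,r$. For this $q$,

$$\max_i\operatorname{dist}\big(k_i,\tfrac{k_1}q\mathbb Z\big)\le2Q^2/q .$$

By (13), the probability that this inequality holds for some $q\le Q/A$ is at most

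$$\frac QA\Big(\frac{18Q^2}k\Big)^{r-1}=\frac{18^{r-1}}A .$$

Outside that event we have $q>Q/A$, and so $g'\le(1+2A)Q$. Taking $A$ large makes both exceptional probabilities as small as required. ∎
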